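# When Noiseless Decentralized Information Is as Good as Centralized Information in Stochastic Differential Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions are available for stochastic differential teams in which each decision maker observes a function of the state without noise. They do not say when this restriction on information costs anything.

We answer this question for autonomous real analytic systems with Lipschitz coefficients, memoryless analytic sensors, an initial law equivalent to Lebesgue measure, and sample-and-hold strategies with arbitrarily fast sampling. The noise covariance must be nondegenerate or take finitely many forms as the actions vary. We give a necessary and sufficient condition for one information structure to be as good as another for every bounded continuous pay-off. It is stated in terms of an algebra generated by quadratic variation, differentiation and signaling. For uncontrolled nondegenerate noise the criterion also covers general feedback strategies. In that case decentralization can be costly exactly when some sensor is constant on a nontrivial partition of the state space into equidistant sets. For nondegenerate noise in dimension at least two, almost every polynomial perturbation of scalar sensors, of a fixed sufficiently high degree, attains the centralized value.

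**Index Terms.** Team Optimality, Noiseless Information Structures, Comparison of Information, Signaling, Equidistant Partitions.

## I. Introduction

The comparison of information by its value in all decision problems goes back to Blackwell [2]. It has been extended to static teams and to teams with static reductions [3], [4]. In a dynamic team, the actions of one decision maker (DM) can change what another observes [5]. The value of a sensor then depends on the dynamics and on the other sensors.

Charalambous and Ahmed [1] study stochastic differential teams with noiseless information structures and derive conditions for the optimality of a given strategy. Existence and approximation for related models are treated in [6]. We ask a prior question about the model of [1]: *which noiseless feedback information structures actually prevent the team from attaining the centralized pay-off?*

Three mechanisms are known to enlarge noiseless information.

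- The quadratic variation of an output is observed. This underlies the work on Brownian filtrations in [12] and on singular filtering in [13], [14]; see also [16]. The geometry of diffusions whose symbol projects to the observation space is developed in [15].
- Combinations of outputs that carry no noise can be differentiated [10], [11].
- Actions can carry messages. This was exploited for linear models in [7], [8], [9].

These works concern a single observer or linear dynamics. We show that, for the nonlinear teams considered here, the three mechanisms account for every comparison that holds for all pay-offs. We know of no earlier necessary and sufficient condition of this kind.

**Decentralized System and Pay-off**

The state and the observations satisfy

$$dx(t)=f(x(t),u_t)\,dt+\sigma(x(t),u_t)\,dW(t),\qquad z^i(t)=h^i(x(t)),\quad i=1,\dots,N, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $u=(u^1,\dots,u^N)$. DM $i$ chooses $u^i$ using $z^i$. The team minimizes

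$$J(u)=\mathbb E\Big\{\int_0^T\ell(t,x(t),u_t)\,dt+\varphi(x(T))\Big\}. \tag{2}$$

**Comparison Conditions**

Let the coefficients and sensors be analytic, and let Assumptions 1 below hold. Let $\mathcal A^i(h)$ be the algebra generated from $h^i$ by the three mechanisms. We prove the following.

**(a)** With sampled strategies, $h=(h^1,\dots,h^N)$ is as good as $k=(k^1,\dots,k^N)$ for all bounded continuous pay-offs if and only if each $k^i$ is almost everywhere a function of elements of $\mathcal A^i(h)$. Degenerate noise and controlled noise are both allowed, within the limits of assumption (A2).

**(b)** For uncontrolled nondegenerate noise, the same holds for general feedback strategies. The condition then says that $k^i$ is constant on the coarsest equidistant partition on which $h^i$ is constant, for the metric $(\sigma\sigma^*)^{-1}$.

**(c)** For nondegenerate noise and $n\ge2$, a generic scalar sensor is worth the whole state. For a generic uncontrolled covariance, the only nonconstant exceptions are sensors that are, near a typical point, functions of a distance. If two generic covariances are available to the team, there are no nonconstant exceptions.

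The partition in (b) is built on a regular set and then completed. This follows the scheme of Mendes and Radeschi [17] for Laplacian algebras of polynomials on spheres, although our algebras need not be closed under the Laplacian. The rank one case is related to transnormal functions [18]. Statement (c) is a stochastic relative of generic observability [19], [20]. One step of its proof, the generic absence of local isometries, is a variant of an observation of Sunada [21].

Section II formulates the problem, and Section III defines the algebra. Section IV proves (a), Section V proves (b), and Section VI proves (c).

## II. Team Games with Noiseless Feedback Information

Let $W$ be a standard Brownian motion and let $x(0)=x_0$ be independent of $W$. Put $\mathbb A=\mathbb A^1\times\dots\times\mathbb A^N$ and $a=\sigma\sigma^*$. "Null" refers to Lebesgue measure, and "analytic" means real analytic. We often use that a nonzero analytic function on a connected open set has a null zero set.

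**Assumptions 1.**

**(A0)** Each $\mathbb A^i$ is a compact metric space with at least two points. The law $\mu$ of $x_0$ is equivalent to Lebesgue measure and has a finite second moment.

**(A1)** The maps $f,\sigma$ are continuous, Lipschitz in $x$ uniformly in $u$, and analytic in $x$ for each $u$.

**(A2)** At least one of the following holds:

- (i) the family of functions $\{a(\cdot,u):u\in\mathbb A\}$ is finite;
- (ii) $a(x,u)$ is positive definite for all $(x,u)$.

Case (i) includes finite action sets and uncontrolled noise, with any degeneracy. These assumptions are in force throughout.

### A. Admissible Strategies

An *information structure* is $h=(h^1,\dots,h^N)$, where each $h^i$ is a finite tuple of analytic functions on $\mathbb R^n$.

A *sampled strategy* for $h$ consists of times $0=t_0<\dots<t_M=T$ and Borel maps $\gamma^i_l$, each taking finitely many values in $\mathbb A^i$. The actions are

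$$u^i_t=\gamma^i_l\big(z^i(t_0),\dots,z^i(t_l)\big),\qquad t_l\le t<t_{l+1}.$$

Equation (1) is then solved uniquely, one interval at a time. Let $V(h)$ be the infimum of (2) over these strategies.

Sampling avoids a circularity. If $dz=u\,dt$, then every continuous control is adapted to the filtration of $z$, whatever information was used to construct it. For uncontrolled nondegenerate noise we also treat general feedback strategies, in Section V.

### B. Comparison of Information Structures

Fix $f,\sigma,\mu$ and $T$. Write $h\succeq k$ if $V(h)\le V(k)$ for all bounded continuous $\ell,\varphi$.

The centralized structure $\mathrm{id}$ gives the whole state to every DM. Clearly $\mathrm{id}\succeq h$. Call $h$ *lossless* if $h\succeq\mathrm{id}$, that is, if $V(h)=V(\mathrm{id})$ for all these pay-offs.

**Problem 1.** Characterize the relation $\succeq$, and in particular the lossless structures.

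We write $\mathbb P_\xi$ for the system started at $\xi$.

**Lemma 1.** There is a constant $C$, independent of the controls, for which the following hold on $[0,T]$.

1. $\mathbb E\sup_{t\le\delta}|x(s+t)-x(s)|^2\le C\delta\,(1+\mathbb E|x(0)|^2)$.
2. If $x,x'$ start at the same point and have controls $u,u'$, then
$$\mathbb E\sup_{t\le s}|x(t)-x'(t)|^2\le C\,\mathbb E\int_0^s(1+|x(t)|^2)\,1_{\{u_t\ne u'_t\}}\,dt .$$
3. Under a sampled strategy with $x_0\sim\mu$, the law of each $x(t)$ is absolutely continuous.

*Proof.* Parts 1 and 2 are the usual Burkholder and Gronwall estimates.

For smooth globally Lipschitz coefficients, the solution map over a fixed interval is almost surely a $C^1$ local diffeomorphism [22, Ch. 4]. Under a sampled strategy, $x(t)$ is the image of $x_0$ under one of finitely many compositions of such maps. These compositions are independent of $x_0$, and they pull null sets back to null sets. This proves part 3. ∎

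## III. The Information Algebra of a Decision Maker

Let $\psi$ be a finite tuple of analytic functions with Jacobian matrix $d\psi$. For $u\in\mathbb A$, let $L_u$ be the generator of (1) with constant action $u$. Define

$$G_u(\psi)=d\psi\,a(\cdot,u)\,d\psi^*,\qquad 
D_u(\psi)=\begin{cases}\operatorname{adj}G_u(\psi)\,L_u\psi&\text{if }\det G_u(\psi)\equiv0,\\ 0&\text{otherwise.}\end{cases}$$

Here $\operatorname{adj}$ is the adjugate, which equals $1$ for a $1\times1$ matrix. When (A2)(ii) holds, we instead set $D_u=0$ throughout. We also write $\Gamma_u(\psi,\chi)=d\psi\,a(\cdot,u)\,d\chi^*$ for scalar functions.

**Definition 1.** $\mathcal A^i(h)$ is the smallest algebra $\mathcal A$ of analytic functions that contains the constants and the components of $h^i$, and obeys the following rules for every tuple $\psi$ from $\mathcal A$.

**(R1) Quadratic variation.** The entries of $G_u(\psi)$ belong to $\mathcal A$ for all $u$.

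**(R2) Differentiation.** The entries of $D_u(\psi)$ belong to $\mathcal A$ for all $u$.

**(R3) Signaling.** If $u,v$ differ only in coordinate $j$ and $(G_u(\psi),D_u(\psi))\not\equiv(G_v(\psi),D_v(\psi))$, then the components of $h^j$ belong to $\mathcal A$.

The rules are preserved by intersections, so this smallest algebra exists.

A function $\kappa$ is *determined* by an algebra $\mathcal A$ if $\kappa=F(\psi_1,\psi_2,\dots)$ almost everywhere, for a sequence in $\mathcal A$ and a Borel map $F$. DM $i$ is *fully informed* if $\mathcal A^i(h)$ determines every coordinate function.

We need a local description of the functions that are not determined. Let $\mathcal A$ be any algebra of analytic functions containing the constants. Its *rank* $r$ is the largest dimension of $\{d\psi(x):\psi\in\mathcal A\}$ as $x$ varies. Choose an $r$-tuple $\pi$ from $\mathcal A$ and an open set $O$ of full measure on which $d\pi$ has rank $r$. If $r=0$, then $\pi$ maps to a single point.

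A *box* is an open set $U\subset O$ that is mapped diffeomorphically onto a product of two open cubes by $\pi$ and $n-r$ of the coordinates. Every point of $O$ lies in a box. On a box, each $\psi\in\mathcal A$ has the form $\psi_U\circ\pi$ with $\psi_U$ analytic, because $d\psi$ is a combination of the rows of $d\pi$.

Boxes $U,V$ are *matched* if $\pi(U)\cap\pi(V)$ is nonempty and $\psi_U=\psi_V$ there for every $\psi\in\mathcal A$. We allow $U=V$.

**Lemma 2.** A continuous function $\kappa$ fails to be determined by $\mathcal A$ if and only if there are matched boxes $U,V$ and points $\xi\in U$, $\eta\in V$ with $\pi(\xi)=\pi(\eta)$ and $\kappa(\xi)\ne\kappa(\eta)$.

*Proof.* Suppose such points exist and $\kappa=F(\Psi)$ almost everywhere, where $\Psi$ is a sequence in $\mathcal A$. Choose neighborhoods of $\xi$ and $\eta$ on which $\kappa$ has disjoint ranges. By Fubini's theorem, almost every value of $\pi$ near $\pi(\xi)$ is attained in each neighborhood at a point where $\kappa=F(\Psi)$. The two points have the same value of $\Psi$, a contradiction.

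Suppose no such points exist. Cover $O$ by countably many boxes. For each unmatched pair with overlapping images, choose $\psi\in\mathcal A$ with $\psi_U\not\equiv\psi_V$ on the convex open set $\pi(U)\cap\pi(V)$. The set where $\psi_U=\psi_V$ is null, and so is its preimage in $O$.

Remove all these preimages, and take a $\sigma$-compact subset $O'$ of full measure in what remains. Let $\Psi$ list $\pi$ and the chosen functions. If $\xi,\eta\in O'$ and $\Psi(\xi)=\Psi(\eta)$, then boxes of the cover containing them are matched. Hence $\kappa(\xi)=\kappa(\eta)$.

Thus $\kappa$ is a function of $\Psi$ on $O'$. This function is continuous on the image of each compact subset of $O'$, so it is Borel. ∎

## IV. Comparison Conditions for Sampled Strategies

### A. Necessary Conditions

**Theorem 1** (Necessary conditions). Suppose that a component $\kappa$ of $k^i$ is not determined by $\mathcal A^i(h)$. Then there is a bounded continuous running cost $\ell(x,u^i)\ge0$ such that, with $\varphi=0$,

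$$V(k)=0<V(h).$$

*Proof.* Put $\mathcal A=\mathcal A^i(h)$. Let $I$ be the set of indices $j$ such that all components of $h^j$ lie in $\mathcal A$. Then $i\in I$. By (R3), for tuples from $\mathcal A$, the functions $G_u(\psi)$ and $D_u(\psi)$ depend on $u$ only through $u^I=(u^j)_{j\in I}$.

By (A2), we may choose $O$ so that each $G_u(\pi)$ has its maximal rank throughout $O$. Take $U,V,\xi,\eta$ from Lemma 2, with $\kappa(\xi)>\kappa(\eta)$. Let $B\subset\pi(U)\cap\pi(V)$ be a closed ball centered at $\pi(\xi)$.

**Step 1. The visible coefficients.** On $(U\cup V)\cap\pi^{-1}(B)$, rule (R1) gives

$$G_u(\pi)=S(\pi,u^I)^2,$$

where $S$ is symmetric and nonnegative. Let $\Pi$ be the orthogonal projection onto $\ker S$, and let $S^+$ be the pseudoinverse of $S$. We claim that on the same set

$$\Pi\,L_u\pi=b(\pi,u^I) \tag{3}$$

for some function $b$.

Under (A2)(ii), $\Pi=0$ and there is nothing to prove. Otherwise, at a given point choose an invertible principal submatrix of $G_u(\pi)$ of maximal size, with index set $\Lambda$. For $l\notin\Lambda$, the determinant of $G_u(\pi_\Lambda,\pi_l)$ vanishes identically.

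Let $w_l$ be the last row of the adjugate of this matrix, padded with zeros. Then $w_lG_u(\pi)w_l^*=0$, and the $l$th entry of $w_l$ is nonzero. Hence the $w_l$ form a basis of $\ker S$. The number $w_lL_u\pi$ is an entry of $D_u(\pi_\Lambda,\pi_l)$. By (R2) and matching, both the basis and these numbers depend only on $(\pi,u^I)$. This proves (3).

The functions $S$ and $b$ are Lipschitz on $B$ uniformly in $u$, and $S^+$ is bounded. In case (i) this follows from constant rank and the finiteness of the family. In case (ii) it follows from compactness. For $b$, evaluate (3) along a section of $\pi$ in $U$ and use (A1).

Extend $S$, $b$ and the functions $h^j_U$, $j\in I$, from $B$ to $\mathbb R^r$ by composing with the nearest point projection onto $B$.

**Step 2. A comparison process.** Choose $c\in\mathbb R$ and $\alpha\in(0,1]$, together with neighborhoods $U_1\ni\xi$ and $V_1\ni\eta$, such that

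$$\kappa\ge c+\alpha\ \text{ on }U_1,\qquad \kappa\le c-\alpha\ \text{ on }V_1.$$

Require their closures to be compact subsets of $U\cap\pi^{-1}(B)$ and $V\cap\pi^{-1}(B)$, respectively. Choose smaller open neighborhoods $U_0,V_0$ with closures in $U_1,V_1$.

Fix a sampled strategy for $h$. Let $\tau$ be the exit time from $U_1\cup V_1$ if $x_0\in U_0\cup V_0$, and let $\tau=0$ otherwise. With an independent $r$-dimensional Brownian motion $W'$, define $\beta(0)=0$ and

$$d\beta=1_{\{t<\tau\}}\big(S^+d\pi\,\sigma\,dW+\Pi\,dW'\big)+1_{\{t\ge\tau\}}\,dW',\qquad \theta_t=1_{\{t<\tau\}}S^+L_{u_t}\pi(x(t)).$$

Lévy's criterion shows that $\beta$ is a Brownian motion. Also $|\theta|\le C_1$, with $C_1$ independent of the strategy. Put $\tilde\beta=\beta+\int_0^\cdot\theta_t\,dt$. By Itô's formula and (3), $\pi(x(t))$ solves

$$dY=b(Y,v^I)\,dt+S(Y,v^I)\,d\tilde\beta,\qquad Y(0)=\pi(x_0), \tag{4}$$

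up to time $\tau$, with $v^I=u^I$.

Now solve (4) for all times, with $v^j$ obtained by applying the maps $\gamma^j_l$ to samples of $h^j_U(Y)$ for $j\in I$. This is a closed system with a unique strong solution. By uniqueness, $Y=\pi(x)$ and $v^I=u^I$ before $\tau$.

Fix $\delta\le T$, and let $\mathbb Q$ have density

$$\mathcal E=\exp\Big(-\int_0^\delta\theta^*d\beta-\tfrac12\int_0^\delta|\theta|^2dt\Big).$$

Under $\mathbb Q$, the process $\tilde\beta$ is a Brownian motion on $[0,\delta]$, independent of $x_0$. Therefore the conditional law of $v^I$ given $x_0$ depends only on $\pi(x_0)$. Moreover,

$$\mathbb E\{(\mathcal E-1)^2\mid x_0\}\le e^{C_1^2\delta}-1 .$$

Choose a continuous $\rho:\mathbb A^i\to[0,1]$ that attains both $0$ and $1$. For $t<\delta$, write $m_t(\pi(x_0))=\mathbb E_{\mathbb Q}\{\rho(v^i_t)\mid x_0\}$. By the last estimate and Lemma 1, we can fix $\delta>0$, independently of the strategy, so that on $\{x_0\in U_0\cup V_0\}$,

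$$\begin{aligned}
\mathbb E\{\rho(u^i_t)1_{\{\tau>\delta\}}\mid x_0\}&\ge m_t(\pi(x_0))-\tfrac14,\\
\mathbb E\{(1-\rho(u^i_t))1_{\{\tau>\delta\}}\mid x_0\}&\ge\tfrac34-m_t(\pi(x_0)).
\end{aligned} \tag{5}$$

**Step 3. The pay-off.** Set

$$\ell(x,u^i)=\rho(u^i)\min\{1,(\kappa(x)-c)^+\}+(1-\rho(u^i))\min\{1,(c-\kappa(x))^+\}.$$

Under $k$, DM $i$ can choose $\rho=0$ when its latest sample of $\kappa$ exceeds $c$, and $\rho=1$ otherwise. The running cost is then at most $\min\{1,|\kappa(x(t))-\kappa(x(t_l))|\}$. Letting the mesh tend to zero gives $V(k)=0$.

Let $\nu$ be the minimum of the measures $\pi_*(\mu|_{U_0})$ and $\pi_*(\mu|_{V_0})$. Both have densities that are positive almost everywhere near $\pi(\xi)$, so $\nu(\mathbb R^r)>0$. For any sampled strategy for $h$ and any $t<\delta$, (5) yields

$$\mathbb E\,\ell(x(t),u^i_t)\ge\alpha\int\Big[(m_t-\tfrac14)^++(\tfrac34-m_t)^+\Big]d\nu\ge\frac\alpha2\,\nu(\mathbb R^r).$$

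Hence $V(h)\ge\alpha\delta\,\nu(\mathbb R^r)/2>0$. ∎

### B. Sufficient Conditions

A *probe* for DM $i$ is a sampled strategy of the whole team on an interval $[0,\delta]$, together with a real output $\hat\psi$ that is a Borel function of the samples of DM $i$. The sample at $\delta$ may be used, and $\delta=0$ is allowed. By the Markov property, a probe can be started at any deterministic time.

It is a *$(K,\varepsilon)$-probe for $\psi$* if $\delta\le\varepsilon$ and

$$\sup_{\xi\in K}\mathbb P_\xi\big(|\hat\psi-\psi(\xi)|>\varepsilon\big)\le\varepsilon .$$

Call a continuous function $\psi$ *accessible* to DM $i$ if there is a closed null set $Z$ such that these probes exist for every compact $K\subset Z^c$ and every $\varepsilon>0$.

**Lemma 3.** Every element of $\mathcal A^i(h)$ is accessible to DM $i$.

*Proof.* The components of $h^i$ are accessible by probes of length zero.

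A continuous function of finitely many accessible functions is accessible. Indeed, run their probes consecutively, choosing them for a compact neighborhood of $K$ that avoids the exceptional sets. By Lemma 1, the state moves arbitrarily little during these probes, with high probability.

So the accessible analytic functions form an algebra. It remains to check (R1)–(R3). Let $\psi$ be a tuple of such functions.

**Rules (R1) and (R2).** Let $x^v$ be the state under a constant action $v$. Put $s_l=l\delta/M$ and $\Delta_l=\psi(x^v(s_{l+1}))-\psi(x^v(s_l))$. As $M\to\infty$,

$$\frac1\delta\sum_{l<M}\Delta_l\Delta_l^*\longrightarrow\frac1\delta\int_0^\delta G_v(\psi)(x^v(t))\,dt \tag{6}$$

in probability. If (A2)(ii) fails and $\det G_v(\psi)\equiv0$, then also

$$\frac1\delta\sum_{l<M}\operatorname{adj}G_v(\psi)(x^v(s_l))\,\Delta_l\longrightarrow\frac1\delta\int_0^\delta D_v(\psi)(x^v(t))\,dt. \tag{7}$$

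The martingale part of the limit in (7) vanishes because $(\operatorname{adj}G)\,G\,(\operatorname{adj}G)=0$. Both limits are uniform over initial points in a compact set. To see this, stop at the exit from a large ball. All coefficients are then bounded and Lipschitz, and the $L^2$ errors are $O(M^{-1/2})$.

We first use (6) to prove (R1). The entries of $G_v(\psi)$ are then accessible, and we use (7) to prove (R2). The construction is the same in both cases.

Let $Z$ be the union of the exceptional sets of the functions sampled on the left side. Take compact sets $K\subset K'\subset K''\subset Z^c$, each in the interior of the next. Make three choices in order.

1. Choose $\delta$ so small that, with high probability uniformly over $\xi\in K$, the path $x^v$ stays in $K'$ on $[0,2\delta]$ and the right side is close to its integrand at $\xi$.
2. Choose $M$ so large that the left side is close to the right side with high probability.
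3. At each $s_l$, run $(K'',\varepsilon')$-probes for the required functions. Play $v$ at all other times, and take $\varepsilon'$ small.

The control in the last step differs from $v$ on a set of times of measure $O(\varepsilon')$. By Lemma 1, its state approaches $x^v$ as $\varepsilon'\to0$, uniformly over $\xi\in K$. On the event that $x^v$ stays in $K'$, the probe outputs therefore converge in probability to the exact samples.

The left sides of (6) and (7) are polynomials in those samples. Substituting the outputs gives the desired probe. We call it a *measurement with background $v$*.

**Rule (R3).** Let $u,v,j$ be as in that rule, with $j\ne i$. If $G_u(\psi)\not\equiv G_v(\psi)$, choose an entry at which they differ. Otherwise choose an entry at which $D_u(\psi)$ and $D_v(\psi)$ differ. Denote the two functions by $c_u,c_v$.

In either case, the same inserted probes and the same output formula measure $c_u$ with background $u$ and $c_v$ with background $v$. The two measurements differ only in the actions of DM $j$. Thus DM $j$ can choose between them on its own.

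Enlarge $Z$ by the closed null set $\{c_u=c_v\}$, and fix a compact $K\subset Z^c$. On $K$ we have $|c_u-c_v|\ge5\alpha$ for some $\alpha>0$.

DM $j$ samples a component of $h^j$ at time zero. It encodes this value, to accuracy $\varepsilon$ on $K$, by a fixed number $p$ of bits. The team then performs $p+2$ measurements. The first two have backgrounds $u$ and $v$. In the remaining ones, DM $j$ selects the background according to its bits.

Make these measurements sufficiently short and accurate on a compact neighborhood of $K$. With probability at least $1-\varepsilon$, every output is then within $\alpha$ of the appropriate value $c_u(\xi)$ or $c_v(\xi)$. DM $i$ recovers each bit by deciding which of the first two outputs is nearer. Hence the components of $h^j$ are accessible. ∎

**Theorem 2** (Sufficient conditions). If every component of $k^i$ is determined by $\mathcal A^i(h)$ for every $i$, then $h\succeq k$.

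*Proof.* Fix a pay-off and a sampled strategy for $k$. By part 3 of Lemma 1, the action of DM $i$ at $t_l$ is almost surely a Borel function of countably many variables $\psi(x(t_{l'}))$, where $\psi\in\mathcal A^i(h)$ and $l'\le l$.

For $l=0,1,\dots,M-1$ in turn, modify each decision rule on an event of arbitrarily small probability so that:

- it depends on finitely many of these variables;
- it takes finitely many values and is locally constant at almost every value of its argument, under the law of that argument.

The first property follows by approximating measurable sets by cylinder sets. For the second, choose disjoint compact subsets of the level sets that carry almost all the probability. Enlarge them to disjoint neighborhoods whose boundaries have probability zero, and use one fixed action outside these neighborhoods.

Each modified strategy is again sampled, so Lemma 1 continues to apply. Later modifications do not change the laws of earlier arguments. Since the pay-off is bounded, its total change can be made arbitrarily small. Denote the resulting control and state by $u,x$.

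We now simulate $u$ using $h$. At each $t_l$, the team runs consecutive $(K_\nu,1/\nu)$-probes for the finitely many functions required by the DMs. The interiors of the compact sets $K_\nu$ increase to the complement of the exceptional sets. Each DM then applies its modified rule to its current and earlier outputs, and holds that action until $t_{l+1}$. For large $\nu$ this is a sampled strategy for $h$. Call its state $x^\nu$.

We show by induction on $l$ that the action held at stage $l$ equals $u_{t_l}$ with probability tending to one. If this is true at earlier stages, Lemma 1 gives $x^\nu\to x$ in probability, uniformly on $[0,t_l]$. Almost surely $x(t_l)$ avoids the exceptional sets. Hence the probe outputs converge in probability to the exact arguments. Local constancy of the rules completes the induction.

The controls therefore differ on a set whose $dt\times\mathbb P$ measure tends to zero. Lemma 1 and bounded convergence show that their pay-offs converge. ∎

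**Corollary 1.** We have $h\succeq k$ if and only if $\mathcal A^i(h)$ determines $k^i$ for every $i$. In particular, $h$ is lossless if and only if every DM is fully informed.

**Remark 1** (Linear systems). Let $f=Fx+\sum_jB_ju^j$, let $\sigma$ be constant, and let $h^i=C_ix$. Suppose each $\mathbb A^j$ is a compact subset of a Euclidean space with nonempty interior.

Let $\mathcal V^i$ be the smallest space of row vectors that contains the rows of $C_i$ and has the following property. Whenever $c\in\mathcal V^i$ and $c\sigma=0$, it contains $cF$, and it contains the rows of every $C_j$ with $cB_j\ne0$.

Then $\mathcal A^i(h)$ is the polynomial algebra generated by the functions $cx$, $c\in\mathcal V^i$. One inclusion follows by applying the rules to $\psi=cx$. For the other, let $\psi$ be a tuple of such polynomials with $\det G(\psi)\equiv0$. The rows of $\operatorname{adj}G(\psi)\,d\psi$ take values in $\{c\in\mathcal V^i:c\sigma=0\}$, so the rules add nothing further.

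Thus $h$ is lossless exactly when each $\mathcal V^i$ has dimension $n$. For $\sigma=0$, this is a signaling condition of the type used in [9].

**Remark 2** (Role of (A2)). Theorem 2 does not use (A2), but Theorem 1 can fail without it. Take one DM with $u\in[0,1]$, $h=x_1$, and

$$dx_1=ux_2\,dt+u^2dW,\qquad dx_2=0.$$

The algebra consists of the polynomials in $x_1$. However, playing $u=\delta$ for time $\delta$ gives $\delta^{-2}(x_1(\delta)-x_1(0))=x_2+W(\delta)$. So $x_2$ is accessible, and the proof of Theorem 2 shows that $h$ is lossless.

## V. Comparison Conditions for Uncontrolled Nondegenerate Noise

In this section $\sigma=\sigma(x)$, and $a$ is positive definite. Rules (R2) and (R3) then add nothing. The algebra $\mathcal A^i(h)$ is generated from $h^i$ by sums, products and $\Gamma$. It does not depend on the drift or on the other sensors.

### A. General Feedback Strategies

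Let $\mathbb U(h)$ consist of all progressively measurable $\mathbb A$-valued controls such that each $u^i$ is adapted to $\mathcal G^{h^i}$. Here $\mathcal G^{h^i}$ is the completed right-continuous filtration of $h^i(x(\cdot))$. This is the regular feedback class of [1].

**Theorem 3.** Corollary 1 remains true when values are computed over $\mathbb U(h)$ and $\mathbb U(k)$. When its condition holds, $\mathcal G^{k^i}_t\subset\mathcal G^{h^i}_t$ under every control, and hence $\mathbb U(k)\subset\mathbb U(h)$.

*Proof.* Suppose $\psi(x(\cdot))$ and $\chi(x(\cdot))$ are adapted to $\mathcal G^{h^i}$. Then so is $\Gamma(\psi,\chi)(x(\cdot))$, because it is the continuous time derivative of their covariation. Thus every element of $\mathcal A^i(h)$ gives an adapted process.

Under any control, $x(t)$ has an absolutely continuous law. Indeed, up to the exit from any ball, Girsanov's theorem removes the drift, and part 3 of Lemma 1 applies to the driftless equation. Therefore every determined function also gives an adapted process. This proves sufficiency and the inclusions.

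For necessity, repeat the proof of Theorem 1. Equation (4) now reads $dY=S(Y)\,d\tilde\beta$ and contains no control. For $t<\delta$, the action $u^i_t$ is almost surely a Borel function of $z^i|_{[0,\delta]}$. Define $v^i_t$ as the same function of $h^i_U(Y)|_{[0,\delta]}$. Then $u^i_t=v^i_t$ on $\{\tau>\delta\}$, so (5) and the rest of the proof are unchanged. ∎

For a lossless structure, every DM therefore has the filtration of the whole state. All the conditional Hamiltonians of [1] are then conditioned on this one filtration.

### B. Equidistant Partitions

Give $\mathbb R^n$ the analytic Riemannian metric $a^{-1}$. It is complete because $|a(x)|\le C(1+|x|^2)$. Denote its distance, gradient and exponential map by $d$, $\nabla$ and $\exp$. Then $\Gamma(\psi,\chi)=\langle\nabla\psi,\nabla\chi\rangle$.

A partition of $\mathbb R^n$ into closed sets, called *leaves*, is *equidistant* if $d(\cdot,L')$ is constant on $L$ for any two leaves $L,L'$. Leaves may be disconnected. Euclidean examples are parallel planes, concentric spheres with their center, and the orbits of a reflection.

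**Theorem 4** (Geometric conditions). There is a coarsest equidistant partition $\mathcal L^i$ on whose leaves $h^i$ is constant. A continuous function is determined by $\mathcal A^i(h)$ if and only if it is constant on the leaves of $\mathcal L^i$.

Consequently, for either class of strategies:

1. $h\succeq k$ if and only if each $k^i$ is constant on the leaves of $\mathcal L^i$.
2. $h$ is lossless if and only if no $h^i$ is constant on the leaves of an equidistant partition other than the partition into points.

*Proof.* Put $\mathcal A=\mathcal A^i(h)$, and let $r$ be its rank. Write $x\sim y$ if all elements of $\mathcal A$ agree at $x$ and $y$.

**Step 1. Geodesics preserve the relation.** We show that, for $\psi\in\mathcal A$,

$$x\sim y\quad\Longrightarrow\quad\exp_x\nabla\psi(x)\sim\exp_y\nabla\psi(y). \tag{8}$$

Near $(0,x)$, solve $\partial_tH+\frac12\Gamma(H,H)=0$ with $H(0,\cdot)=\psi$ by characteristics. The geodesic $c_x(t)=\exp_x(t\nabla\psi(x))$ satisfies $\dot c_x=\nabla H(t,c_x)$. The derivatives $H_j=\partial_t^jH(0,\cdot)$ obey

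$$H_0=\psi,\qquad H_{j+1}=-\frac12\sum_{l=0}^j\binom jl\Gamma(H_l,H_{j-l}).$$

They are therefore restrictions of elements of $\mathcal A$ that do not depend on $x$.

For $\chi\in\mathcal A$, the $j$th derivative of $\chi(c_x(t))$ at zero is $\big((\partial_t+\Gamma(H,\cdot))^j\chi\big)(0,x)$. This is again the value at $x$ of a fixed element of $\mathcal A$. So $\chi(c_x(t))$ and $\chi(c_y(t))$ have the same Taylor series. Both are analytic on $\mathbb R$, which proves (8).

**Step 2. Regular classes are equidistant.** Let $R$ be the open dense set where the differentials of $\mathcal A$ span dimension $r$. The rank of $d\psi$ equals that of $G(\psi)$, whose entries lie in $\mathcal A$. Hence $R$ is a union of equivalence classes.

For $x\in R$, its class $L_x$ is closed and is locally a level set of a submersion $\pi$ from $\mathcal A$. It is thus a submanifold with normal space $\{\nabla\psi(x):\psi\in\mathcal A\}$ at $x$.

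Let $L,L'$ be classes in $R$, let $x'\in L'$, and let $x\in L$ be a nearest point to $x'$. A minimizing geodesic from $x$ to $x'$ is normal to $L$. Hence

$$x'=\exp_x\nabla\psi(x),\qquad |\nabla\psi(x)|=d(x',L)$$

for some $\psi\in\mathcal A$. For every $y\in L$, (8) gives $\exp_y\nabla\psi(y)\in L'$, and $|\nabla\psi(y)|=|\nabla\psi(x)|$. Therefore $d(y,L')\le d(x',L)$. Exchanging $L$ and $L'$ proves equidistance.

**Step 3. Completion.** The function $\bar d(x,y)=d(x,L_y)$ is a pseudometric on $R$ with $\bar d\le d$. It extends continuously to $\mathbb R^n$, and the formula remains valid whenever $y\in R$. Let the leaves of $\mathcal L^i$ be the classes of $\bar d=0$. The leaf through $y\in R$ is $L_y$.

The distance from $x$ to the leaf of $y$ is at least $\bar d(x,y)$. For the reverse inequality, take $y_\nu\to y$ with $y_\nu\in R$, and nearest points $y'_\nu\in L_{y_\nu}$ to $x$. A subsequence converges to a point $y'$ with $\bar d(y,y')=0$ and $d(x,y')=\bar d(x,y)$. Thus $\mathcal L^i$ is equidistant.

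Any two points in one leaf are limits of pairs $x_\nu\sim y_\nu$ in $R$. Indeed, choose $x_\nu\to x$ in $R$ and let $y_\nu\in L_{x_\nu}$ be nearest to $y$. So a continuous function that is constant on the classes in $R$ is constant on all leaves. This applies to $h^i$.

**Step 4. The partition is coarsest.** Let $\mathcal L'$ be another equidistant partition on whose leaves $h^i$ is constant. Closed balls of equal radius about two points of one leaf meet the same leaves. If a smooth $\psi$ is constant on these leaves, then so is

$$|\nabla\psi(x)|=\lim_{t\downarrow0}\frac1t\Big(\max_{d(x,y)\le t}\psi(y)-\psi(x)\Big).$$

By polarization, all of $\mathcal A$ is constant on the leaves of $\mathcal L'$.

Let $x,y$ lie in one leaf of $\mathcal L'$. Take $x_\nu\to x$ in $R$, and choose $y_\nu$ in the $\mathcal L'$-leaf of $x_\nu$ with $d(y,y_\nu)\le d(x,x_\nu)$. Then $x_\nu\sim y_\nu$, so $\bar d(x,y)=0$. Hence $\mathcal L'$ refines $\mathcal L^i$.

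**Step 5. Determined functions.** Points in matched boxes with the same value of $\pi$ are equivalent. By Lemma 2, every continuous function that is constant on leaves is determined.

Conversely, let $\kappa$ be continuous and determined, and let $x\sim y$ in $R$. Choose $\pi$ with rank $r$ at $x$, and hence at $y$. Take boxes $U\ni x$ and $V\ni y$. For $c\in\mathbb R^r$, put

$$E_x(c)=\exp_x\sum_lc_l\nabla\pi_l(x),$$

and define $E_y$ in the same way. By (8), $E_x(c)\sim E_y(c)$. The map $\pi\circ E_x=\pi\circ E_y$ has the invertible derivative $G(\pi)(x)$ at zero. Thus $\psi_U=\psi_V$ near $\pi(x)$ for all $\psi\in\mathcal A$, and the boxes are matched by analyticity.

Lemma 2 gives $\kappa(x)=\kappa(y)$. Step 3 extends this to all leaves. The two consequences now follow from Corollary 1 and Theorem 3. ∎

**Remark 3** (An arbitrarily weak coupling can centralize a network). Consider a ring of $N\ge2$ scalar subsystems with the noise coupling allowed in [1]:

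$$dx^i=f^i(x,u)\,dt+dW^i+\varepsilon\,c(x^{i+1})\,dW^{i+1},\qquad z^i=x^i .$$

Indices are taken modulo $N$. Let $c:\mathbb R\to(0,1)$ be analytic, Lipschitz and strictly increasing, and let $0\le\varepsilon\le1$. Then $\sigma$ is invertible, and

$$\Gamma(x^i,x^i)=1+\varepsilon^2c(x^{i+1})^2 .$$

Suppose $\varepsilon>0$. By Step 4, if $x^i$ is constant on the leaves of an equidistant partition, then so is $x^{i+1}$, and hence so is the whole state. The structure is therefore lossless for every drift satisfying (A1).

For $\varepsilon=0$, the hyperplanes $x^i=\text{const}$ are equidistant. The structure is then lossless for no such drift.

## VI. Generic Information Structures

Let $n\ge2$, and let $\mathcal P_d$ be the space of polynomials on $\mathbb R^n$ of degree at most $d$. "Almost every" refers to Lebesgue measure on coefficients.

Fix analytic fields $a_1,a_2$ of symmetric $n\times n$ matrices. For symmetric matrices $Q_l$ with entries in $\mathcal P_d$, put

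$$\tilde a_l=a_l+e^{-|x|^2}Q_l .$$

Call $\tilde a_l$ *available* in a system if it is positive definite and equals $a(\cdot,v)$ for some $v\in\mathbb A$. If $a_l$ is bounded, Lipschitz and uniformly positive definite, then $\sigma=\tilde a_l^{1/2}$ satisfies (A1) for all small $Q_l$.

**Theorem 5** (Generic sensors and generic noise). There is an integer $d$, depending only on $n$, for which the following hold.

1. Suppose $a(\cdot,v)$ is positive definite for some $v$, and let $h_0$ be any analytic function. For almost every $Q\in\mathcal P_d$, a DM that observes $h_0+Q$ is fully informed.

2. For almost every $Q_1$, the following is true in every system in which $\tilde a_1=a(\cdot,v)$ is available, and for every information structure. DM $i$ is fully informed if the differentials of the functions
$$h^i_j,\quad\Gamma_v(h^i_j,h^i_j)\qquad(h^i_j\text{ ranging over the components of }h^i)$$
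span dimension at least two at some point. If $\sigma$ is uncontrolled, this condition is also necessary.

3. For almost every $(Q_1,Q_2)$, the following is true in every system in which both $\tilde a_1$ and $\tilde a_2$ are available. Every DM with a nonconstant sensor is fully informed.

In parts 2 and 3, the exceptional set does not depend on the sensors or on the drift.

*Proof.* Let $J(p,m)=\binom{p+m}m$ be the dimension of the space of $m$-jets of a function of $p$ variables. As $m\to\infty$, $J(p,m)\sim m^p/p!$. We choose $m$ large in terms of $n$ and set $d=2m+1$.

A polynomial in $\mathcal P_d$ can have arbitrary $m$-jets at any two distinct points $\xi,\eta$. To see this, take an affine $\lambda$ with $\lambda(\xi)=0$ and $\lambda(\eta)=1$. Then use $(1-\lambda)^{m+1}P+\lambda^{m+1}P'$ with $P,P'\in\mathcal P_m$.

We also use that a smooth image of a manifold of lower dimension is null.

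Let $\mathcal B\subset\mathcal A^i(h)$ be the algebra generated from the sensor by the operations $\Gamma_v$ for the one or two covariances under consideration. In part 1, use only the component $h_0+Q$. Let $r$ be the rank of $\mathcal B$.

Suppose DM $i$ is not fully informed. Then one of two cases occurs.

- If $r<n$, choose a point $\xi\in O$ with rational coordinates.
- If $r=n$, Lemma 2 gives matched boxes containing distinct points with equal values of $\pi$. The local diffeomorphism $\Theta=(\pi|_V)^{-1}\circ\pi|_U$ preserves every element of $\mathcal B$. In particular it preserves $G_v(\pi)$, so it is an isometry of $a(\cdot,v)^{-1}$. Choose a rational point $\xi$ in its domain with $\eta=\Theta(\xi)\ne\xi$.

There are countably many choices of $\xi$. It suffices to show that each case gives a null set of perturbations for each fixed $\xi$.

**Part 1.** Write $h=h_0+Q$ and use the metric $a(\cdot,v)^{-1}$. If $r=0$, then $h$ is constant, which happens only for a null set of $Q$.

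Suppose $1\le r<n$. Parametrize the level set of $\pi$ near $\xi$ by $\iota(w)$, where $w\in\mathbb R^{n-r}$ and $\iota(0)=\xi$. Put $e_l(w)=\nabla\pi_l(\iota(w))$. The map

$$E(w,c)=\exp_{\iota(w)}\sum_lc_le_l(w)$$

is a local diffeomorphism at zero. By (8), $h(E(w,c))=\bar h(c)$ does not depend on $w$.

The $m$-jet of $h$ at $\xi$ is therefore a smooth function of the $m$-jets of $\iota,e_1,\dots,e_r$ and $\bar h$. The number of these parameters is at most

$$n(r+1)J(n-r,m)+J(r,m)=O(m^{n-1}),$$

which is less than $J(n,m)$ for large $m$. Such jets form a null set. Since the map from $Q$ to the jet is affine and onto, the corresponding $Q$ also form a null set.

Suppose $r=n$. A local isometry has the form $\exp_\eta\circ\Lambda\circ\exp_\xi^{-1}$ with $\Lambda$ an invertible linear map. It is described by at most $n+n^2$ parameters. For each value of these parameters with $\eta\ne\xi$, equality of the $m$-jets of $h$ and $h\circ\Theta$ at $\xi$ imposes $J(n,m)$ independent affine conditions on $Q$.

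The solutions $(Q,\eta,\Lambda)$ thus form a manifold of dimension $\dim\mathcal P_d+n+n^2-J(n,m)$. For large $m$, its projection to $\mathcal P_d$ is null.

**Parts 2 and 3.** Let $q=1$ in part 2 and $q=2$ in part 3. The hypotheses give $r\ge2$ and $r\ge1$, respectively. In both cases,

$$q\,\frac{r(r+1)}2>r. \tag{9}$$

Suppose $r<n$. Complete $\pi$ to a chart at $\xi$ by $n-r$ of the coordinates, and center the chart. In this chart, the upper left $r\times r$ block of each $\tilde a_l$ is $d\pi\,\tilde a_l\,d\pi^*$. It depends only on the first $r$ variables.

The $m$-jets of $\tilde a_1,\dots,\tilde a_q$ at $\xi$ are consequently smooth functions of the $(m+1)$-jet of $\pi$, the $m$-jets of these blocks, and the $m$-jets of the remaining entries. The number of parameters is at most

$$rJ(n,m+1)+q\frac{r(r+1)}2J(r,m)+q\Big(\frac{n(n+1)}2-\frac{r(r+1)}2\Big)J(n,m).$$

By (9), this is less than the full dimension $q\frac{n(n+1)}2J(n,m)$ for large $m$. The corresponding perturbations form a null set.

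Suppose $r=n$. Then $\tilde a_1\circ\Theta=d\Theta\,\tilde a_1\,d\Theta^*$. Fix the $(m+1)$-jet of $\Theta$ at $\xi$, which includes $\eta\ne\xi$ and has $nJ(n,m+1)$ parameters. The $m$-jet of this identity imposes $\frac{n(n+1)}2J(n,m)$ independent affine conditions on $Q_1$. Since $n\ge2$, the conditions outnumber the parameters for large $m$. Projecting the solution manifold again gives a null set.

It remains to prove necessity in part 2 for uncontrolled $\sigma$. Suppose the stated differentials span dimension at most one everywhere. If $h^i$ is constant, the algebra has rank zero. Otherwise choose a component $\psi$ and a point where $d\psi\ne0$.

Near that point, $h^i$ and $\Gamma(\psi,\psi)$ are functions of $\psi$. The functions of $\psi$ are then closed under $\Gamma$ there. Hence $\mathcal A^i(h)$ has rank at most one near that point, and everywhere by analyticity. Since $n\ge2$, Lemma 2 with $U=V$ shows that some coordinate is not determined. ∎

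In this last exceptional case, $|\nabla\psi|$ is locally a function of $\psi$. The sensor is then locally a function of the signed distance from one of its level sets.

## VII. Conclusions and Future Work

Under Assumptions 1, the comparison of noiseless analytic information structures reduces to three closure rules. Whenever the condition fails, a single bounded running cost exhibits a strict gap. For uncontrolled nondegenerate noise, the obstruction to centralized performance is an equidistant partition. The following questions remain.

**(F1)** The sufficient conditions use exact samples at arbitrarily high rates. They give no rate of convergence when the sampling period or the measurement precision is prescribed.

**(F2)** Remark 2 shows that a continuum of degenerating noise covariances requires a further closure rule.

**(F3)** Our sensors are analytic and memoryless. Merely smooth sensors, and the path-dependent observations also allowed in [1], are not covered.
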